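# On Splitting Risks under Joint Marginal Expected Shortfall: Sharp Lower Bounds and the Limits of Comonotonic Additivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint marginal expected shortfall (JMES) of Pu, Zhang and Zhang is additive for comonotonic risks. This paper determines how far the total JMES can fall when a loss is split in other ways. The loss and its pieces are real-valued, integrable and continuously distributed.

We show that the infimum of the total over $n$ pieces equals a conditional expected shortfall plus $\Lambda/n+o(1/n)$. Its confidence level and the constant $\Lambda$ are explicit and depend on the information on which contracts can be written. For contracts on the loss alone, JMES is defined and cannot be lowered at any pair of levels exactly when the stress variable is stochastically increasing in the loss. When contracts may refer to the stress event and both levels are at least $1/2$, we obtain an exact formula for every $n\ge2$.

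We also compute the reduction achievable by arbitrarily small perturbations of comonotonic splits. Finally, suppose that the loss and all pieces must be stochastically increasing at the stress level in use, and that randomized contracts on the stress event are allowed. If the stress level does not exceed the level of the loss, the supremum of the reductions is exactly the systemic contribution $\Delta$JMES.

## 1 Introduction

Systemic risk measures are meant to charge an institution for losses that occur when the financial system is under strain. A financial group, however, can move losses among its legal entities through reinsurance and derivatives. It is therefore important to know how much of a charge survives such transfers.

We first fix notation. For an integrable random variable (r.v.) $Y$, the *Value-at-Risk* and the *Expected Shortfall* are
$$\mathrm{VaR}_\beta[Y]=\inf\{y:\mathbb P(Y\le y)\ge\beta\},\qquad \mathrm{ES}_\beta[Y]=\frac1{1-\beta}\int_\beta^1\mathrm{VaR}_t[Y]\,\mathrm dt .$$
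Let $X$ be a reference risk with stress event $A=\{X>\mathrm{VaR}_\alpha[X]\}$. The *Conditional Expected Shortfall* $\mathrm{CoES}_{\alpha,\gamma}[Y|X]$ is $\mathrm{ES}_\gamma$ of the law of $Y$ given $A$ (Mainik and Schaanning, 2014). For $\gamma=0$ it is the *Marginal Expected Shortfall* $\mathrm{MES}_\alpha[Y|X]=\mathbb E[Y|A]$ (Acharya et al., 2017). Extending Ji et al. (2021), Pu et al. (2024) studied
$$\mathrm{JMES}_{\alpha,\beta}[Y|X]=\mathbb E\big[Y\,\big|\,X>\mathrm{VaR}_\alpha[X],\ Y>\mathrm{VaR}_\beta[Y]\big]$$
and the contribution measure $\Delta\mathrm{JMES}_{\alpha,\beta}[Y|X]=\mathrm{JMES}_{\alpha,\beta}[Y|X]-\mathrm{ES}_\beta[Y]$. Conditioning on joint exceedances also appears in Landsman et al. (2016).

Pu et al. (2024) proved that JMES is comonotonic additive for continuous, strictly increasing marginal distributions. Its special cases ES and MES have a further property: no split of any kind lowers the total. We ask how far the additivity result can be extended in this direction.

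Reductions obtained by splitting were studied under the name *regulatory arbitrage* by Wang (2016). Embrechts et al. (2018) solved the splitting problem for VaR, ES and Range-VaR, and Liu et al. (2022) treated tail risk measures. Heterogeneous beliefs and ambiguity were considered by Embrechts et al. (2020), Liebrich (2021) and Liu et al. (2024). The explicit formulas in these works concern monotone risk measures. JMES is neither monotone nor determined by the law of $Y$, and we know of no previous solution for it. From Embrechts et al. (2018) we borrow the idea of covering the tail of a sum by the tail events of its terms. The new feature is that each tail event also sets the price of the losses it contains.

Compared with these works, the contributions of this paper are as follows. All risks and pieces are integrable and continuously distributed.

(i) For any information available to contracts, we identify the limit of the least total JMES as a CoES and find the exact coefficient of $1/n$ in the convergence (Theorem 3.2).

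(ii) We characterize the risks whose JMES cannot be lowered. For contracts on $Y$ alone, this holds at all levels exactly under the stochastic increasingness assumption used by Pu et al. (Theorem 3.3 and Corollary 3.4).

(iii) If contracts can refer to $A$ and $\alpha,\beta\ge1/2$, we solve the problem for every $n\ge2$ and find the number of pieces needed to reach the limit (Theorem 4.1).

(iv) We find the exact infimum for splits that are arbitrarily close to comonotonic ones (Theorem 5.1). We also find it when $Y$ and every piece are stochastically increasing at level $\alpha$, given randomized contracts on $A$ (Theorem 5.2).

Section 2 collects preliminaries. Sections 3–5 state the results, Section 6 gives examples, and Section 7 concludes. The proofs are in the Appendix.

## 2 Preliminaries

"Increasing" means nondecreasing, and relations between events hold up to null sets. We write $\mathbb E[Z;E]=\mathbb E[Z\mathbf 1_E]$. The r.v. $X$ has a continuous distribution function (c.d.f.), $\alpha,\beta\in(0,1)$, and
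$$p=1-\alpha,\qquad q=1-\beta,\qquad \mu(E)=\mathbb P(A\cap E).$$
We abbreviate $\mathrm{JMES}_{\alpha,\beta}[Z|X]$ to $\mathrm{JMES}[Z]$.

### 2.1 Splits

Let the $\sigma$-field $\mathcal G$ describe the information on which contracts can be written. Let $\mathcal L$ be the set of integrable $\mathcal G$-measurable r.v.'s with a continuous c.d.f., and fix $Y\in\mathcal L$. In particular, $\mathcal G$ is atomless.

For $Z\in\mathcal L$, the tail event $T(Z)=\{Z>\mathrm{VaR}_\beta[Z]\}$ has probability $q$. We call $Z$ *admissible* if $\mu(T(Z))>0$, so that its JMES is defined. In that case
$$\mathrm{JMES}[Z]=\mathrm{VaR}_\beta[Z]+\frac{\mathbb E[(Z-\mathrm{VaR}_\beta[Z])_+;A]}{\mu(T(Z))}.\tag{1}$$

**Definition 2.1.** An *$n$-split* of $Y$ consists of admissible $Y_1,\dots,Y_n\in\mathcal L$ with sum $Y$. Its *total* is $\sum_i\mathrm{JMES}[Y_i]$. We denote the infimum of the totals by $J_n$, with $\inf\emptyset=\infty$, and put $J_\infty=\inf_nJ_n$.

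Replacing a piece by two equal halves leaves the total unchanged, so $J_{n+1}\le J_n$.

### 2.2 The conditional stress probability

Define
$$g=\mathbb P(A|\mathcal G),\qquad \tau=\inf\{t:\mathbb P(g\le t)>\beta\},\qquad s^*=\tau q+\mathbb E[(g-\tau)_+]=q\,\mathrm{ES}_\beta[g].$$
Every $T\in\mathcal G$ with $\mathbb P(T)=q$ satisfies
$$\mu(T)=\tau q+\mathbb E[g-\tau;T]\le s^*-\mathbb E[(\tau-g)_+;T].\tag{2}$$
Fix $T^*\in\mathcal G$ of probability $q$ with $\{g>\tau\}\subseteq T^*\subseteq\{g\ge\tau\}$. Then $\mu(T^*)=s^*$. Thus $s^*\in[pq,\min\{p,q\}]$ is the largest possible overlap of a tail event with $A$.

For $s\in(0,p]$, put
$$R_s(v)=v+\frac1s\,\mathbb E[(Y-v)_+;A].$$
The next lemma is the formula of Rockafellar and Uryasev (2002), applied to the continuous law of $Y$ given $A$.

**Lemma 2.2.** *The function $R_s$ is convex, with $R_s'(v)=1-\mu(Y>v)/s$. Its infimum is $\mathrm{CoES}_{\alpha,1-s/p}[Y|X]$, which is strictly decreasing in $s$.*

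By (1), an admissible $Y$ therefore satisfies
$$\mathrm{JMES}[Y]=\inf_v R_{\mu(T(Y))}(v).\tag{3}$$
We also set
$$\gamma=1-s^*/p,\qquad v^*=\sup\{v:\mu(Y>v)\ge s^*\}.$$
When finite, $v^*$ is the largest minimizer of $R_{s^*}$. It can equal $-\infty$ only if $\gamma=0$.

### 2.3 Positive dependence

We write $X\uparrow_{\rm SI}Z$ if $\mathbb P(X>x|Z=z)$ is increasing in $z$ for every $x$. For continuous marginals with copula $C$, this is equivalent to concavity of $C(u,\cdot)$ for every $u$ (Nelsen, 2006, Corollary 5.2.11).

We say that $Z\in\mathcal L$ is $\mathrm{SI}_\alpha$ if $\mathbb P(A|Z)$ is an increasing function of $Z$. This is the consequence of $X\uparrow_{\rm SI}Z$ that Pu et al. (2024) use at a fixed $\alpha$. It gives $\mu(T(Z))\ge pq$, so $Z$ is admissible.

## 3 Splitting results under general information

### 3.1 The limit and its rate

A *configuration* consists of $v\in\mathbb R$ and events $E_i\subseteq T_i$ in $\mathcal G$, $i=1,\dots,n$, such that:

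- $\mathbb P(T_i)=q$ and $\mu(T_i)>0$;
- the $E_i$, some of which may be empty, partition $\{Y>v\}$;
- $\bigcap_iT_i\subseteq\{Y>v\}$.

The following lemma reduces the splitting problem to a choice of events.

**Lemma 3.1.** *$J_n$ is the infimum, over all configurations, of the cost*
$$v+\sum_{i=1}^n\frac{\mathbb E[g(Y-v);E_i]}{\mu(T_i)}.\tag{4}$$

Our main result uses the function
$$\Lambda(v)=\left(\frac1{s^*}\,\mathbb E\sqrt{g\,(\tau-g)_+\,(Y-v)_+}\right)^2 .$$

**Theorem 3.2.** *Let $Y\in\mathcal L$ and $\alpha,\beta\in(0,1)$.*

*(i) For every $n$, we have $J_n\ge\inf_v\{R_{s^*}(v)+\Lambda(v)/n\}$.*

*(ii) If $\gamma>0$, then, as $n\to\infty$,*
$$J_n=\mathrm{CoES}_{\alpha,\gamma}[Y|X]+\frac{\Lambda(v^*)}{n}+o\Big(\frac1n\Big).$$

*(iii) If $\gamma=0$, then $J_n=\mathrm{MES}_\alpha[Y|X]$ for all sufficiently large $n$.*

In both cases $J_\infty=\mathrm{CoES}_{\alpha,\gamma}[Y|X]$. The level
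$$\gamma=1-\frac{1-\beta}{1-\alpha}\,\mathrm{ES}_\beta\big[\mathbb P(A|\mathcal G)\big]$$
is the same for all $Y\in\mathcal L$, and it falls as $\mathcal G$ predicts stress better. If $\gamma>0$ and $\Lambda(v^*)>0$, no finite number of pieces reaches the limit.

### 3.2 Risks whose JMES cannot be lowered

The next result shows that if any split helps, then a split in two already does.

**Theorem 3.3.** *For admissible $Y$, the following are equivalent:*

*(a) $J_2=\mathrm{JMES}[Y]$;*

*(b) $J_n=\mathrm{JMES}[Y]$ for all $n$;*

*(c) $\mu(T(Y))=s^*$.*

Condition (c) says that $Y$ and $g$ share a tail event of probability $q$. This is $\beta$-concentration in the sense of Wang and Zitikis (2021).

**Corollary 3.4.** *Let $\mathcal G=\sigma(Y)$. Then $X\uparrow_{\rm SI}Y$ if and only if, for all $\alpha,\beta\in(0,1)$, the risk $Y$ is admissible and every split $f_1(Y),\dots,f_n(Y)$ satisfies*
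$$\mathrm{JMES}_{\alpha,\beta}[Y|X]\le\sum_{i=1}^n\mathrm{JMES}_{\alpha,\beta}[f_i(Y)|X].$$

The functions $f_i$ need not be monotone. Stochastic increasingness is thus exactly the condition under which comonotonic additivity extends, as an inequality, to all contracts on $Y$.

## 4 Splitting results for contracts on the stress event

Suppose that $A\in\mathcal G$, as is the case when $X$ is a traded index. Then $g=\mathbf 1_A$ and $s^*=\min\{p,q\}$. Put
$$m(v)=\mathbb P(\{Y>v\}\setminus A),\qquad m(-\infty)=\alpha,\qquad s_n(v)=\min\{p,\ q,\ nq-m(v)\}.$$

**Theorem 4.1.** *Let $A\in\mathcal G$ and $\alpha,\beta\in[1/2,1)$.*

*(i) For every $n\ge2$,*
$$J_n=\inf_{v:\,s_n(v)>0}\left\{v+\frac{\mathbb E[(Y-v)_+;A]}{s_n(v)}\right\}.\tag{5}$$

*(ii) For $n\ge2$, we have $J_n=J_\infty$ if and only if $nq\ge s^*+m(v^*)$.*

*(iii) For $n=1$, the right side of (5) is the infimum of $\mathrm{JMES}[Y']$ over admissible $Y'\ge Y$.*

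In particular, for $\alpha\ge\beta\ge1/2$, the infimum over $\lceil1/(1-\beta)\rceil$ pieces is MES. This many pieces are necessary when $Y$ is unbounded below on $A$. Part (iii) gives the exact amount by which a single entity can lower its JMES by accepting additional losses.

## 5 Splitting results under dependence constraints

We first consider splits that are nearly comonotonic. For $\varepsilon>0$, let $J^\varepsilon$ be the infimum of the totals over splits, of any size, for which there are increasing functions $f_i$ with
$$\sum_if_i(y)=y\quad\text{for all }y,\qquad \sum_i\|Y_i-f_i(Y)\|_\infty\le\varepsilon .$$
Let $y_0=\mathrm{VaR}_\beta[Y]$. For $y\ge y_0$, define the increasing function
$$S(y)=\max\{\mu(T):T\in\mathcal G,\ \mathbb P(T)=q,\ T\supseteq\{Y>y\}\}.$$
The maximum is attained by adding to $\{Y>y\}$ the remaining states with the largest values of $g$.

**Theorem 5.1.** *Let $Y$ be admissible, and put*
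$$K=y_0+\int_{y_0}^\infty\frac{\mu(Y>y)}{S(y)}\,\mathrm dy .$$
*Then $K-\varepsilon\le J^\varepsilon\le K$ for every $\varepsilon>0$. If moreover $\mu(Y>y)>0$ whenever $\mathbb P(Y>y)>0$, then $K<\mathrm{JMES}[Y]$ exactly when condition (c) of Theorem 3.3 fails.*

Comonotonic additivity is therefore unstable. The splits in the proof are ordinary layers of $Y$ with arbitrarily small side payments.

We next require every piece to be positively dependent on the stress event.

**Theorem 5.2.** *Suppose that $A\in\mathcal G$, that some $\mathcal G$-measurable uniform r.v. is independent of $(X,Y)$, and that $Y$ is $\mathrm{SI}_\alpha$. The infimum of the totals over splits of any size into $\mathrm{SI}_\alpha$ pieces is*
$$\inf_v\left\{v+\max\left(\mathbb E[(Y-v)_+|A],\ \frac{\mathbb E[(Y-v)_+]}{1-\beta}\right)\right\}.\tag{6}$$
*If $\alpha\le\beta$, this equals $\mathrm{ES}_\beta[Y]$, so the supremum of the reductions is $\Delta\mathrm{JMES}_{\alpha,\beta}[Y|X]$.*

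## 6 Examples

**Example 6.1** (Normal distribution). Let $(X,Y,W)$ be jointly normal and $\mathcal G=\sigma(Y,W)$. Let $\rho\in(-1,1)$ be the correlation of $X$ and $Y$, and let $r>0$ be the multiple correlation of $X$ with $(Y,W)$.

Then $g$ is an increasing function of $\mathbb E[X|\mathcal G]$. Writing $\overline C_r$ for the joint tail function of the Gaussian copula, we get
$$s^*=\overline C_r(\alpha,\beta),\qquad \mu(T(Y))=\overline C_\rho(\alpha,\beta).$$
Since $\overline C_r(\alpha,\beta)$ is strictly increasing in $r$, JMES can be lowered exactly when $r>\rho$.

If $|\rho|<r<1$, then $g>0$ and $\mathbb P(g<\tau,\,Y>v^*)>0$. Hence $J_n-J_\infty$ has exact order $1/n$. If $r=1$ and $\alpha=\beta=0.95$, the limit is first reached at $n=20$.

**Example 6.2** (FGM copula). Let $\mathcal G=\sigma(Y)$, and let $(X,Y)$ have copula $uv(1+\theta(1-u)(1-v))$. With $V=F_Y(Y)$, we have $g=p(1+\theta\alpha(2V-1))$.

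For $\theta\ge0$, no split helps. For $\theta<0$, JMES is the CoES at level $1-q(1-|\theta|\alpha\beta)$, whereas $J_\infty$ is the CoES at level $1-q(1+|\theta|\alpha\beta)$. The gap $J_n-J_\infty$ again has exact order $1/n$.

**Example 6.3** (Exponential loss). Let $Y$ be standard exponential and independent of $X$, with $A\in\mathcal G$ and $\alpha=\beta=0.95$. Then $\mathrm{JMES}[Y]=1+\log20$. For $2\le n\le19$, substituting $t=e^{-v}$ in (5) gives
$$J_n=\min_{0<t<n/19}\left\{-\log t+\frac{t}{\min\{1,n-19t\}}\right\}.$$

| $n$ | 1 | 2 | 3 | 4 | 5 | 10 | $\ge20$ |
|---|---|---|---|---|---|---|---|
| $J_n$ | 3.996 | 2.685 | 2.279 | 1.992 | 1.769 | 1.221 | 1 |

Accepting additional losses without splitting gives the infimum $3.378$. Nearly comonotonic splits give $K=\frac{20}{19}\log20\approx3.153$.

## 7 Concluding remarks

The additivity of JMES for comonotonic risks extends to a lower bound for all splits exactly when the loss shares its tail event with the conditional stress probability. Otherwise splitting lowers the total towards an explicit CoES. The theorems use $X$ only through the event $A$. They therefore also apply to stress events generated by several risks, an extension suggested by Pu et al. (2024), with $\alpha=1-\mathbb P(A)$.

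We have not treated splits restricted to nonnegative pieces. We also leave open whether (6) remains sharp when each piece must be $\mathrm{SI}_\alpha$ for all $\alpha$ simultaneously. Our lower bounds remain valid under both restrictions.

## Appendix A. Proofs of main results

All events chosen below belong to $\mathcal G$. Subsets of prescribed measure exist because $\mathcal G$ is atomless. We write $\xi(y)=1/(1+e^{-y})$.

### A.1 Proof of Lemma 3.1

Given a split, put $v_i=\mathrm{VaR}_\beta[Y_i]$, $v=\sum_iv_i$ and $T_i=T(Y_i)$. Then
$$\bigcap_iT_i\subseteq\{Y>v\}\subseteq\bigcup_iT_i.$$
Number the pieces so that $\mu(T_1)\ge\dots\ge\mu(T_n)$, and let $E_i=(\{Y>v\}\cap T_i)\setminus\bigcup_{j<i}T_j$. By (1), the total is
$$v+\mathbb E\Big[g\sum_j\frac{(Y_j-v_j)_+}{\mu(T_j)}\Big].$$
On $E_i$ only indices $j\ge i$ contribute, and $\sum_j(Y_j-v_j)_+\ge Y-v$. The total is therefore at least (4).

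Conversely, take a configuration. Define an index $I$ by setting $I=i$ on $E_i$. On $\{Y<v\}$, let $I$ be the first $i$ for which $T_i$ does not occur. The r.v.'s $Z_i^0=(Y-v)\mathbf 1_{\{I=i\}}$ sum to $Y-v$, and $Z_i^0$ is nonnegative on $T_i$ and nonpositive elsewhere.

To make the signs strict, let $N=\sum_i\mathbf 1_{T_i}$ and $B=|Y-v|\mathbf 1_{\{0<N<n\}}$, and set
$$Z_i^1=\frac{(Y-v)_++B}{N}\ \text{ on }T_i,\qquad Z_i^1=-\frac{(v-Y)_++B}{n-N}\ \text{ off }T_i .$$
These also sum to $Y-v$. For $\delta\in(0,1)$, put $Y_i=v/n+(1-\delta)Z_i^0+\delta Z_i^1$.

Each $Y_i-v/n$ is $Y-v$ multiplied by a r.v. with finitely many values, all nonzero. Hence $Y_i\in\mathcal L$. Since $\{Y_i>v/n\}=T_i$ has probability $q$, we have $T(Y_i)=T_i$. The total of this split is affine in $\delta$ and tends to (4) as $\delta\downarrow0$. ∎

### A.2 Proof of Theorem 3.2

Write $u=(\tau-g)_+$, $w=g(Y-v)_+$ and $R=R_{s^*}$.

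*Proof of (i).* For any configuration, (2) gives $0<\mu(T_i)\le s^*-\mathbb E[u;E_i]$, so
$$\frac1{\mu(T_i)}\ge\frac1{s^*}+\frac{\mathbb E[u;E_i]}{(s^*)^2}.$$
The cost is thus at least $R(v)+(s^*)^{-2}\sum_i\mathbb E[u;E_i]\,\mathbb E[w;E_i]$. Two applications of the Cauchy–Schwarz inequality give
$$\sum_i\mathbb E[u;E_i]\,\mathbb E[w;E_i]\ge\sum_i\big(\mathbb E[\sqrt{uw};E_i]\big)^2\ge\frac1n\big(\mathbb E\sqrt{uw}\big)^2 .$$
Lemma 3.1 now yields (i).

*Lower bound in (ii).* Fix $\delta>0$. For $v\le v^*+\delta$, we have $R(v)\ge R(v^*)$ and $\Lambda(v)\ge\Lambda(v^*+\delta)$. For larger $v$, we have $R(v)\ge R(v^*+\delta)>R(v^*)$. By (i),
$$\liminf_n n\big(J_n-R(v^*)\big)\ge\Lambda(v^*+\delta).$$
Let $\delta\downarrow0$ and use monotone convergence.

*Two constructions.* First, there is a fixed number $k$ of events of probability $q$, each of positive $\mu$-measure, whose intersection is empty. To see this, partition the sample space into finitely many cells of probability at most $\min\{q,\beta\}$, at least two of which have positive $\mu$-measure. For each cell, choose an event of probability $q$ that avoids it and contains another cell of positive $\mu$-measure. Using these $k$ events with $E_i=\emptyset$ satisfies the intersection condition of a configuration at no cost.

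Second, fix $\eta>0$ and define the measures
$$U(E)=\mathbb E[u+\eta;E],\qquad W(E)=\mathbb E[w;E].$$
The event $B=T^*\cap\{g\le\tau+\eta\}$ has positive probability, because $\mathbb P(g\le\tau+\eta)>\beta$. Suppose that $E$ is disjoint from $T^*$ and $U(E)\le\eta\,\mathbb P(B)$. Then $\mathbb P(E)\le\mathbb P(B)$, so we can choose $D\subseteq B$ with $\mathbb P(D)=\mathbb P(E)$. Since $g=\tau-u$ on $E$, the event $T_E=(T^*\setminus D)\cup E$ satisfies
$$\mathbb P(T_E)=q,\qquad \mu(T_E)\ge s^*-U(E).\tag{7}$$

*Upper bound in (ii).* Take $v=v^*$. There is a finite partition $\Gamma_1,\dots,\Gamma_l$ of $\{Y>v\}\setminus T^*$ with
$$\sum_j\sqrt{U(\Gamma_j)W(\Gamma_j)}<c:=\mathbb E\sqrt{(u+\eta)w}+\eta .$$
Indeed, partition according to the value of $h=\sqrt{w/(u+\eta)}$, using intervals of length $\delta$ up to a level $M$ and one last cell on which $h>M$. A bounded cell $\Gamma$ contributes at most
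$$U(\Gamma)\sup_\Gamma h\le\mathbb E[\sqrt{(u+\eta)w};\Gamma]+\delta U(\Gamma),$$
and the contribution of the last cell vanishes as $M\to\infty$.

Choose $c_j>\sqrt{U(\Gamma_j)W(\Gamma_j)}$ with sum $c$. Cut $\Gamma_j$ into $n_j=\lfloor(n-k-1)c_j/c\rfloor$ events of equal $U$-measure. This is the square-root allocation familiar from stratified sampling.

For large $n$, pair each of these events $E$ with $T_E$. Pair $\{Y>v\}\cap T^*$ with $T^*$, and add the $k$ events above. This gives a configuration with at most $n$ terms. By (7),
$$J_n\le R(v^*)+\sum_jW(\Gamma_j)\left(\frac1{s^*-U(\Gamma_j)/n_j}-\frac1{s^*}\right)\le R(v^*)+\frac{c^2+o(1)}{n\,(s^*)^2}.$$
As $\eta\downarrow0$, $(c/s^*)^2$ tends to $\Lambda(v^*)$. Since $R(v^*)=\mathrm{CoES}_{\alpha,\gamma}[Y|X]$, this proves (ii).

*Proof of (iii).* Here $s^*=p$, so $g=0$ off $T^*$. Partition the complement of $T^*$ into finitely many events $E$ with $U(E)<\min\{s^*,\eta\,\mathbb P(B)\}$. Use the events $T_E$, the event $T^*$ and the $k$ events above. For every $v$, they give a configuration of cost $R(v)$, and their number does not depend on $v$. Hence $J_n\le\inf R=\mathrm{MES}_\alpha[Y|X]$ for large $n$. Part (i) gives equality. ∎

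### A.3 Proofs of Theorem 3.3 and Corollary 3.4

If (c) holds, then (3) and Theorem 3.2(i) give $\mathrm{JMES}[Y]\le J_n\le J_1=\mathrm{JMES}[Y]$. Thus (c) implies (b), which implies (a).

Suppose that (c) fails, and write $T=T(Y)$. The events $T\setminus T^*$ and $T^*\setminus T$ have equal probability, and the second has larger $\mu$-measure. Cut each into two halves of equal probability. Let $D$ be a half of $T\setminus T^*$ with the smaller $\mu$-measure, and $D'$ a half of $T^*\setminus T$ with the larger one.

Consider the configuration with $v=\mathrm{VaR}_\beta[Y]$ and
$$T_1=(T\setminus D)\cup D',\qquad E_1=T\setminus D,\qquad T_2=T,\qquad E_2=D .$$
We have $\mu(T_1)>\mu(T)$ and $\mu(E_1)\ge\mu(T)/2>0$. Its cost is therefore strictly below $\mathrm{JMES}[Y]$, so (a) fails.

For the corollary, suppose that $X\uparrow_{\rm SI}Y$. Then $g$ is an increasing function of $Y$, so $Y$ is admissible and (c) holds at all levels. Conversely, (c) at all levels reads
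$$1-\alpha-\beta+C(\alpha,\beta)=\int_\beta^1\mathrm{VaR}_t[g]\,\mathrm dt .$$
The right side is concave in $\beta$, so $X\uparrow_{\rm SI}Y$. ∎

### A.4 Proof of Theorem 4.1

*Lower bounds in (i) and (iii).* Let $Y_1,\dots,Y_n$ be admissible with $\sum_iY_i\ge Y$. Put $v=\sum_i\mathrm{VaR}_\beta[Y_i]$ and $s=\max_i\mu(T(Y_i))$. The tail events cover $\{Y>v\}$, so
$$m(v)\le\sum_i\big(q-\mu(T(Y_i))\big)\le nq-s .$$
Hence $0<s\le s_n(v)$. By (1), the total is at least $R_s(v)\ge R_{s_n(v)}(v)$.

*Upper bound in (i).* Fix $v$ with $s_n(v)>0$, and put $s=s_n(v)-(n-1)\delta$ for small $\delta>0$. If $\mu(Y>v)\le s$, let $v'=v$. Otherwise choose $v'>v$ with $\mu(Y>v')=s$. In both cases $R_s(v')\le R_s(v)$.

Choose disjoint $A_1,A_2\subseteq A$ with $A_1\supseteq A\cap\{Y>v'\}$, $\mathbb P(A_1)=s$ and $\mathbb P(A_2)=\delta$.

On $A^c$, the r.v. $m(Y)$ maps $\mathbb P$ to Lebesgue measure on $[0,\alpha)$, and $\{Y>v\}$ corresponds to $[0,m(v))$. Regard $[0,\alpha)$ as a circle. Starting at $0$, lay down $n$ consecutive arcs of lengths $q-s,\,q-\delta,\dots,q-\delta$, each of which is at most $\alpha$. Let $B_1,\dots,B_n\subseteq A^c$ be the corresponding events.

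The total length of the arcs is
$$nq-s_n(v)=\max\{nq-s^*,\,m(v)\}.$$
It is at least $m(v)$. It is also at most $(n-1)\alpha$, because $q\le\alpha$ and $2q-s^*\le\alpha$ when $\alpha,\beta\ge1/2$. So the $B_i$ cover $\{Y>v'\}\setminus A$ and have empty intersection.

Take $T_1=A_1\cup B_1$ and $T_i=A_2\cup B_i$ for $i\ge2$. Choose the $E_i$ so that $E_1\supseteq A\cap\{Y>v'\}$. This configuration, with threshold $v'$, costs $R_s(v')\le R_s(v)$. Let $\delta\downarrow0$.

*Upper bound in (iii).* Put $s=s_1(v)$, and choose $v'$, $A_1$ and $B_1$ in the same way. The event $T=A_1\cup B_1$ has probability $q$ and contains $\{Y>v'\}$. Let $Y'=v'+\delta(v'-Y)$ on $T\cap\{Y\le v'\}$, and $Y'=Y$ elsewhere. Then $Y'\in\mathcal L$, $Y'\ge Y$ and $T(Y')=T$. As $\delta\downarrow0$, $\mathrm{JMES}[Y']$ tends to $R_s(v')\le R_s(v)$.

*Proof of (ii).* If $nq\ge s^*+m(v^*)$, use $v=v^*$ in (5), or let $v\to-\infty$ when $v^*=-\infty$. This gives $J_n=J_\infty$.

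Otherwise, continuity of $m$ gives $v_1>v^*$ with $s_n(v_1)<s^*$. For feasible $v\le v_1$, the objective in (5) is at least $\inf R_{s_n(v_1)}>J_\infty$ by Lemma 2.2. For $v\ge v_1$, it is at least $R_{s^*}(v_1)>J_\infty$. Hence $J_n>J_\infty$. ∎

### A.5 Proof of Theorem 5.1

Put $\psi(y)=\mu(Y>y)/S(y)\in[0,1]$ for $y\ge y_0$.

*Lower bound.* Take a split as in the definition of $J^\varepsilon$. The $f_i$ are $1$-Lipschitz. Let $\varepsilon_i=\|Y_i-f_i(Y)\|_\infty$ and $c_i=\mathrm{VaR}_\beta[Y_i]+\varepsilon_i$, so that $c_i\ge f_i(y_0)$.

If $f_i(y)>c_i$, then $y>y_0$ and $\{Y>y\}\subseteq T(Y_i)$. Hence $\mu(T(Y_i))\le S(y)$. By (1),
$$\begin{aligned}\mathrm{JMES}[Y_i]&\ge c_i-\varepsilon_i+\frac{\mathbb E[(f_i(Y)-c_i)_+;A]}{\mu(T(Y_i))}\\&\ge c_i-\varepsilon_i+\int_{\{f_i>c_i\}}\psi\,\mathrm df_i\ \ge\ f_i(y_0)-\varepsilon_i+\int_{y_0}^\infty\psi\,\mathrm df_i ,\end{aligned}$$
where the last step uses $\psi\le1$. Summing over $i$ gives $J^\varepsilon\ge K-\varepsilon$.

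*Upper bound.* Take $y_0<y_1<\dots<y_k<y_{k+1}=\infty$ with $k$ odd. Define the layers
$$f_0(y)=\min\{y,y_1\},\qquad f_i(y)=\min\{(y-y_i)_+,\,y_{i+1}-y_i\},\quad 1\le i\le k.$$
Let $T_i$ attain $S(y_i)$, and put
$$Y_i=f_i(Y)+\delta(2\cdot\mathbf 1_{T_i}-1)\,\xi(Y)\quad(1\le i\le k),\qquad Y_0=Y-\sum_{i\ge1}Y_i .$$
The sum of the uniform distances to the layers is at most $2k\delta$.

On each of finitely many events, a piece has the form $a+bY+c\,\xi(Y)$ with $(b,c)\ne(0,0)$. For $Y_0$ this uses that $k$ is odd. Such functions have countable level sets, so all pieces lie in $\mathcal L$.

For $i\ge1$, we have $T(Y_i)=\{Y_i>0\}=T_i$. Also $|\mathrm{VaR}_\beta[Y_0]-y_0|\le k\delta$. For small $\delta$, the events $T(Y_0)$ and $T(Y)$ thus differ only within $\{|Y-y_0|\le2k\delta\}$, whose probability tends to $0$. So $Y_0$ is admissible for small $\delta$, and the total tends to
$$y_0+\sum_{i=0}^k\frac1{S(y_i)}\int_{y_i}^{y_{i+1}}\mu(Y>y)\,\mathrm dy .$$
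Now refine the grid and let $y_k\to\infty$. Since $S$ is increasing and $S(y_0)>0$, dominated convergence gives $J^\varepsilon\le K$.

*Strictness.* By (1), $\mathrm{JMES}[Y]$ is the expression for $K$ with $S(y)$ replaced by $S(y_0)=\mu(T(Y))$. Exchanging part of $T^*$ for $\{Y>y\}\setminus T^*$ shows that
$$s^*-\mathbb P(Y>y)\le S(y)\le s^*.$$
If (c) holds, $S$ is constant. If it fails, $S(y)>S(y_0)$ on an interval where $\mathbb P(Y>y)$ is small and positive. By assumption $\mu(Y>y)>0$ there, so $K<\mathrm{JMES}[Y]$. ∎

### A.6 Proof of Theorem 5.2

For $Z\ge0$, let $N(Z)=\max\{\mathbb E[Z|A],\,\mathbb E[Z]/q\}$. This functional is monotone and subadditive. If $\alpha\le\beta$, then $N(Z)=\mathbb E[Z]/q$, and (6) equals $\mathrm{ES}_\beta[Y]$.

*Lower bound.* Let $Y_i$ be $\mathrm{SI}_\alpha$, with $v_i=\mathrm{VaR}_\beta[Y_i]$. Chebyshev's association inequality on $T(Y_i)$ gives
$$\mathbb E[(Y_i-v_i)_+;A]\ge\mathbb E[(Y_i-v_i)_+]\,\mu(T(Y_i))/q .$$
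Together with $\mu(T(Y_i))\le p$ and (1), this yields $\mathrm{JMES}[Y_i]\ge v_i+N((Y_i-v_i)_+)$. Summing over $i$ shows that the total is at least (6).

*Upper bound.* If $\mathbb P(A|Y)$ is constant, then $\mathrm{JMES}[Y]$ and (6) both equal $\mathrm{ES}_\beta[Y]$. Otherwise $\mathrm{Cov}(\xi(Y),\mathbf 1_A)>0$. From the given uniform r.v., extract independent uniforms $U_1,U_2,\dots$ on $(0,1)$.

By continuity, it suffices in (6) to consider $v$ with $\mathbb P(Y>v)>0$. Fix such a $v$. We choose $M$ large and $\theta\in(0,1)$ small, then $k$ large, and finally $\delta<M/k$ small. Put
$$Y'=Y-\theta\xi(Y),\qquad L=\min\{(Y'-v)_+,M\},\qquad r=\frac{\mathbb E[L;A]}{\mathbb E[L]},\qquad s=\min\{p,qr\}.$$
Both $Y'$ and $L$ are increasing functions of $Y$, so $r\ge p$.

*Step 1: the outer layers.* The pieces
$$Y_-=\min\{Y',v\}+\delta\xi(Y),\qquad Y_+=(Y'-v-M)_++\delta\xi(Y)$$
are strictly increasing functions of $Y$, and hence $\mathrm{SI}_\alpha$. Their JMES values sum to at most $v+\mathbb E[(Y-v-M)_+]/(pq)+2\delta$.

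*Step 2: the middle layer.* For $j=1,\dots,k$, let $E_j$ be the event that the fractional part of $U_1+j/k$ is below $L/M$. Then
$$\Big|\frac Mk\sum_j\mathbf 1_{E_j}-L\Big|\le\frac Mk,\qquad \mathbb P(E_j)=e:=\frac{\mathbb E[L]}M<q,\qquad \mu(E_j)=re .$$
Since $re\le s\le p$ and $(1-r)e\le q-s\le\alpha$, there is an event $T_j\supseteq E_j$ in $\sigma(A,Y,U_1)$ with $\mathbb P(T_j)=q$ and $\mu(T_j)=s$. Set
$$Y_j=\frac Mk\mathbf 1_{E_j}+\delta(\mathbf 1_{T_j}+U_2).$$
On $T_j^c$, $T_j\setminus E_j$ and $E_j$, this r.v. takes values in three disjoint intervals, in increasing order. The corresponding conditional probabilities of $A$ satisfy
$$\frac{p-s}{1-q}\le\frac{s-re}{q-e}\le r ,$$
as one checks separately for $s=p$ and $s=qr$. Thus $Y_j$ is $\mathrm{SI}_\alpha$ with $T(Y_j)=T_j$, and
$$\sum_j\mathrm{JMES}[Y_j]\le\frac{\mathbb E[L;A]}s+2k\delta=N(L)+2k\delta\le N((Y-v)_+)+2k\delta .$$

*Step 3: the remainder.* The r.v. $V=Y-Y_--Y_+-\sum_jY_j$ differs from $\theta\xi(Y)$ by at most $M/k+(2k+2)\delta$. We may therefore assume that $|V|\le2\theta$ and $\mathrm{Cov}(V,\mathbf 1_A)\ge0$. Write $V=c+d\mathbf 1_A+V_0$, where $d\ge0$ and $V_0$ has mean zero on both $A$ and $A^c$. Then $|V_0|\le4\theta$.

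We use a coupling form of the fact that a bounded centered function is a difference of two equidistributed ones (cf. Kwapień, 1984). Let $H$ be uniform on $(0,a+b)$. Put $Z=b$ if $H<a$, and $Z=-a$ otherwise. Then $Z$ has the centered law on $\{-a,b\}$, and $H+Z$ has the same law as $H$. Every centered law is a mixture of such laws and the point mass at $0$ (Kallenberg, 2002, Lemma 14.4).

Using $U_3$, we can thus construct $H_1\in[0,8\theta]$ on $A$ so that $H_1+V_0$ and $H_1$ have the same law given $A$. Give $H_1$ that same law on $A^c$. Then each of $H_1+V_0\mathbf 1_A$ and $-H_1$ is independent of $A$. Construct $H_2+V_0\mathbf 1_{A^c}$ and $-H_2$ likewise, using $U_4$.

Add $\theta U_5$ to each of these four r.v.'s, and take $c+d\mathbf 1_A-4\theta U_5$ as a fifth. The five pieces sum to $V$, have continuous c.d.f.'s, and are bounded by $9\theta$. The first four are each independent of $A$, and the fifth is $\mathrm{SI}_\alpha$ because $d\ge0$.

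The three steps give a split of $Y$ into $\mathrm{SI}_\alpha$ pieces with total at most
$$v+N((Y-v)_+)+\frac{\mathbb E[(Y-v-M)_+]}{pq}+45\theta+(2k+2)\delta .$$
The last three terms can be made arbitrarily small. ∎

## References

Acharya, V. V., Pedersen, L. H., Philippon, T. and Richardson, M. (2017). Measuring systemic risk. *Review of Financial Studies* 30, 2–47.

Embrechts, P., Liu, H. and Wang, R. (2018). Quantile-based risk sharing. *Operations Research* 66, 936–949.

Embrechts, P., Liu, H., Mao, T. and Wang, R. (2020). Quantile-based risk sharing with heterogeneous beliefs. *Mathematical Programming* 181, 319–347.

Ji, L., Tan, K. S. and Yang, F. (2021). Tail dependence and heavy tailedness in extreme risks. *Insurance: Mathematics and Economics* 99, 282–293.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

Kwapień, S. (1984). Linear functionals invariant under measure preserving transformations. *Mathematische Nachrichten* 119, 175–179.

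Landsman, Z., Makov, U. and Shushi, T. (2016). Multivariate tail conditional expectation for elliptical distributions. *Insurance: Mathematics and Economics* 70, 216–223.

Liebrich, F.-B. (2021). Risk sharing under heterogeneous beliefs without convexity. arXiv:2108.05791.

Liu, F., Mao, T., Wang, R. and Wei, L. (2022). Inf-convolution, optimal allocations, and model uncertainty for tail risk measures. *Mathematics of Operations Research* 47, 2494–2519.

Liu, P., Mao, T. and Wang, R. (2024). Quantiles under ambiguity and risk sharing. arXiv:2412.19546.

Mainik, G. and Schaanning, E. (2014). On dependence consistency of CoVaR and some other systemic risk measures. *Statistics & Risk Modeling* 31, 49–77.

Nelsen, R. B. (2006). *An Introduction to Copulas*, 2nd ed. Springer.

Pu, T., Zhang, Y. and Zhang, Y. (2024). On joint marginal expected shortfall and associated contribution risk measures. *Quantitative Finance*; arXiv:2405.07549.

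Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* 26, 1443–1471.

Wang, R. (2016). Regulatory arbitrage of risk measures. *Quantitative Finance* 16, 337–347.

Wang, R. and Zitikis, R. (2021). An axiomatic foundation for the Expected Shortfall. *Management Science* 67, 1413–1429.
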